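# Global convergence of undamped BFGS updates on locally Lipschitz functions via translated secant pairs

Claude

*Autonomous unpublished manuscript*

**Abstract** The BFGS method can fail on nonconvex functions and on nonsmooth ones. Convergent variants usually damp or skip the update, or shift or reset the matrix. We show that none of these devices is needed. Our search directions come from Goldstein ε-subgradients. The vector $y$ in the update is an average of gradient differences $\nabla f(z+s)-\nabla f(z)$, where $s$ is the step taken and $z$ lies within ε of the iterate. Let $f$ be any locally Lipschitz function with a bounded initial level set. Given upper bounds on the Lipschitz constant and on the diameter of that set, a randomized line search almost surely finds such a pair satisfying an inequality of Powell's type. A Goldstein ε-subgradient of norm at most δ is then obtained after $O(\Delta/(\varepsilon\delta))$ updates, up to one logarithmic factor and a term depending on the initial matrix. Here Δ is the initial optimality gap. As ε and δ tend to zero, every cluster point of the points so obtained is Clarke stationary. The bound counts updates; the expected cost of each update is finite but depends on the conditioning of the matrix. A smooth example in four variables shows that the iteration can cycle without translation, even with exact Goldstein directions.

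**Keywords** Lipschitz functions · BFGS update · Goldstein subdifferential · Wolfe conditions · Global convergence

**Mathematics Subject Classification** 49J52 · 90C26 · 90C53

## 1 Introduction

The BFGS method is a standard tool in smooth optimization, and it often works well on nonsmooth problems too [1]. Its basic global convergence theorem is due to Powell [2]. It concerns smooth convex functions, and convexity enters through the inequality

$$\|y\|^2\le M\langle y,s\rangle, \tag{1}$$

where $s$ is the step and $y$ is the change in the gradient. Inequality (1) can fail when either convexity or smoothness is dropped, and so can the method. Smooth nonconvex counterexamples are given in [3–6], and convex nonsmooth ones in [7].

The usual remedy is to alter the update. For smooth functions, Li and Fukushima add a multiple of $s$ to $y$, or skip unsuitable pairs [8, 9]. A modified Wolfe search for smooth functions is studied in [10]. For locally Lipschitz functions, the variable metric bundle method [11] corrects the matrix, and the methods of [12, 13] damp the pairs so that bounds such as (1) hold by construction.

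Our starting point is the method of Yousefpour [14]. It approximates the shortest Goldstein ε-subgradient [15] in the BFGS metric and applies a generalized Wolfe search along the resulting direction. This gives $\langle y,s\rangle>0$, but not (1). The convergence proof therefore adds a multiple of the identity to the matrix when it degenerates [14, Remark 4.2]. The matrix is also reset when the line search fails, and finite termination of the inner searches needs hypotheses beyond Lipschitz continuity.

We ask whether steepest descent and BFGS can be combined so that the update is never corrected. Proposition 4.4 of [14] suggests where to look: it allows the old subgradient in $y$ to come from a neighborhood of the iterate. We move both ends of the secant by the same vector, of length at most ε, and allow averages of such translates. For a quadratic function this leaves $y$ unchanged. For a locally Lipschitz function with a bounded level set, we prove the following.

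* Along an exact Goldstein direction, some translate of some Armijo step satisfies (1), with $M$ independent of the metric (Proposition 3.1).
* Given upper bounds on the Lipschitz constant and the diameter of the level set, a direction and an averaged pair can be computed, almost surely, from finitely many values and gradients. The pair satisfies a version of (1) in which the Lipschitz constant enters only through a logarithm (Theorem 3.1 and Proposition 4.1).
* The resulting method applies the unmodified BFGS formula at every step. Every cluster point of the points at which it reduces its tolerances is Clarke stationary. With a suitably scaled initial matrix, its bound on the number of steps is that of Goldstein's exact steepest descent method, up to a logarithm (Theorem 4.1).
* With untranslated gradient differences, convergence can fail even for exact Goldstein directions (Theorem 5.1).

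To our knowledge, Theorem 4.1 is the first convergence theorem for this class of functions in which BFGS updates are never damped, skipped, shifted or reset. It does not give a polynomial bound on the total number of evaluations.

Several ingredients are borrowed. The matrix potential is that of Byrd and Nocedal [16], used for explicit rates in [17]. Secant pairs that differ from the classical ones occur in noisy optimization [18], and using the same sample at both ends is common in stochastic optimization [19]. Sampling gradients on a randomly perturbed segment comes from [20, 21]. Proposition 3.1 is close in spirit to the multidirectional mean value inequality of Clarke and Ledyaev [22].

Section 2 fixes the notation. Section 3 introduces the step conditions and the line search, and Section 4 contains the minimization algorithm. The counterexample is in Section 5.

## 2 Preliminaries

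### 2.1 Notations and assumptions

The Euclidean norm is $\|\cdot\|$, and $B(x,r)$ is a closed ball. The following assumptions hold throughout Sections 2–4.

The function $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz, and the level set $\mathcal L=\{x:f(x)\le f(x_0)\}$ has diameter at most $R$, where $R\ge1$. The number $L$ is a Lipschitz constant for $f$ on an open convex set containing $\mathcal L+B(0,2)$. We put $\Delta=f(x_0)-\min f\le LR$. The algorithms know $L$ and $R$. They can evaluate $f$ everywhere and $\nabla f$ wherever it exists.

For $\varepsilon\in(0,1]$ and $\delta>0$, define

$$\Lambda=2\log\Big(17\Big(1+\frac R\varepsilon+\frac{LR}{\varepsilon\delta}\Big)\Big),\qquad \kappa=\frac{\varepsilon}{16\Lambda}.$$

Since $\Lambda\ge1$ and $\log\Lambda\le\Lambda/2$, we have

$$\log\frac{4R}{\varepsilon}\le\Lambda,\qquad \log\Big(1+\frac{LR}{\kappa\delta}\Big)\le\Lambda. \tag{2}$$

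### 2.2 Nonsmooth analysis

We write $\partial f$ for the Clarke subdifferential. We use its upper semicontinuity, its sum and chain rules, and Lebourg's mean value theorem [23]. The gradient exists almost everywhere and belongs to $\partial f$ wherever it exists. The Goldstein ε-subdifferential is

$$\partial_\varepsilon f(x)=\operatorname{conv}\bigcup_{z\in B(x,\varepsilon)}\partial f(z).$$

A point $x$ is *$(\varepsilon,\delta)$-stationary* if this set contains a vector of norm at most δ. At any other point, a step of length ε against the shortest element lowers $f$ by at least $\varepsilon\delta$. Hence Goldstein's method [15] needs at most $\Delta/(\varepsilon\delta)$ steps.

Let $H$ be symmetric positive definite. With a vector $w\ne0$ we associate a unit direction and a slope,

$$u=-\frac{Hw}{\|Hw\|},\qquad \gamma=-\langle w,u\rangle>0. \tag{3}$$

If $w$ minimizes $\langle v,Hv\rangle$ over a convex set, then $\langle v,u\rangle\le-\gamma$ for every $v$ in that set.

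### 2.3 The BFGS method

For $\langle y,s\rangle>0$, the BFGS update of $B=H^{-1}$ is

$$B_+=B-\frac{Bss^TB}{\langle s,Bs\rangle}+\frac{yy^T}{\langle y,s\rangle}. \tag{4}$$

It is positive definite, and $\det B_+=\det B\cdot\langle y,s\rangle/\langle s,Bs\rangle$. Following [16], for $\mu>0$ let

$$\psi_\mu(B)=\operatorname{tr}(B/\mu)-\log\det(B/\mu)-n\ \ge0 .$$

**Lemma 2.1** *Let $s=-tHw$ with $t>0$ and $w\neq0$, and put $D=-\langle w,s\rangle$. If $\langle y,s\rangle\ge cD$ with $c>0$, then*

$$\psi_\mu(B_+)\le\psi_\mu(B)-2+\frac{\|y\|^2}{\mu\langle y,s\rangle}+\frac{\mu D}{c\|w\|^2}.$$

*Proof* Put $q=\langle w,Hw\rangle$ and $X=\|w\|^2/(\mu q)$. Then $Bs=-tw$ and $\langle s,Bs\rangle=D^2/q$. The trace term changes by $-X+\|y\|^2/(\mu\langle y,s\rangle)$. The determinant term changes by

$$\log\frac{D^2}{q\langle y,s\rangle}\le\log\frac{D}{cq}=\log X+\log\frac{\mu D}{c\|w\|^2}.$$

Apply $\log a\le a-1$ to the last two logarithms. □

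## 3 Line search algorithm

### 3.1 Translated Wolfe conditions

**Definition 3.1** The set of *translated secant vectors* for a step $s$ from $x$ is

$$Y_\varepsilon(x,s)=\operatorname{conv}\{\xi-v:\ z\in B(x,\varepsilon),\ v\in\partial f(z),\ \xi\in\partial f(z+s)\}.$$

If $f$ is quadratic with Hessian $A$, this set is $\{As\}$. Our algorithm produces finite convex combinations $\sum_i\lambda_i(\nabla f(z_i+s)-\nabla f(z_i))$. Such a vector is the ordinary gradient difference, between $x$ and $x+s$, of the function $\sum_i\lambda_if(\cdot+z_i-x)$.

**Definition 3.2** Fix $c\in(0,1/8]$. Let $w\in\partial_\varepsilon f(x)$ with $\|w\|>\delta$, let $s=-tHw$ with $t>0$, and let $y\in Y_\varepsilon(x,s)$. Put $D=-\langle w,s\rangle$. The triple $(w,s,y)$ satisfies the *translated Wolfe conditions* (TWC) if

$$f(x)-f(x+s)\ge cD, \tag{5}$$

$$\langle y,s\rangle\ge cD, \tag{6}$$

$$\|y\|^2\le\frac{\kappa\delta+f(x)-f(x+s)}{\kappa^2}\,\langle y,s\rangle . \tag{7}$$

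Conditions (5) and (6) are an Armijo condition and a curvature condition, and (7) replaces (1). Before treating (7), we show that a single translate already gives (1).

**Proposition 3.1** *Let $x\in\mathcal L$, and suppose that the minimizer $w$ of $\langle v,Hv\rangle$ over $\partial_\varepsilon f(x)$ is nonzero. Put $\kappa_0=\varepsilon/(2\log(2R/\varepsilon))$. There are a step $s=-tHw$ with $t>0$, a point $z\in B(x,\varepsilon)$, and subgradients $v\in\partial f(z)$ and $\xi\in\partial f(z+s)$ such that $y=\xi-v$ and $D=-\langle w,s\rangle$ satisfy*

$$f(x)-f(x+s)\ge D/4,\qquad \langle y,s\rangle\ge D/2+\kappa_0\|y\|.$$

*In particular, (1) holds with $M=2L/\kappa_0$.*

*Proof* Let $u$ and γ be as in (3). On segments in $B(x,\varepsilon)$ with direction $u$, the function decreases at rate at least γ. Since $f$ is bounded below, there is a smallest $T>0$ with $f(x)-f(x+Tu)=\gamma T/4$, and $\varepsilon<T\le R$. Every step $s=\tau u$ with $0<\tau\le T$ satisfies the first inequality, with $D=\gamma\tau$.

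Maximize

$$A(z,\tau)=f(z+\tau u)-f(z)+\gamma\tau/2$$

over the compact region defined by $\varepsilon/2\le\tau\le T$ and $\|z-x\|\le\kappa_0\log(T/\tau)$. In this region $\|z-x\|\le\varepsilon/2$, so $A<0$ when $\tau=\varepsilon/2$. Since $A(x,T)>0$, a maximizer $(z,\tau)$ has $\tau>\varepsilon/2$.

For each $e$ with $\|e\|\le1$, the curve $(z+\alpha\kappa_0e,\ \tau\exp(-\alpha))$ stays in the region for small $\alpha\ge0$. Hence some $(y,a)\in\partial A(z,\tau)$ satisfies $\kappa_0\langle y,e\rangle\le\tau a$. By the minimax theorem, one element serves for all $e$, so that $\kappa_0\|y\|\le\tau a$.

The sum and chain rules give $y=\xi-v$ and $a=\langle\xi,u\rangle+\gamma/2$, with $v\in\partial f(z)$ and $\xi\in\partial f(z+\tau u)$. As $\langle v,u\rangle\le-\gamma$,

$$\langle y,\tau u\rangle=\tau\big(a-\gamma/2-\langle v,u\rangle\big)\ge\kappa_0\|y\|+\gamma\tau/2 .$$

Finally, $\|y\|\le2L$. □

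### 3.2 Nonsmooth line search algorithm

Proposition 3.1 uses the whole ε-subdifferential and a global maximization. The next algorithm needs neither.

Its input is a point $x\in\mathcal L$, a unit vector $u$, and a predicted slope $\gamma\in(0,L]$. We assume $\delta\le L$. Let $j_0$ be the smallest positive integer for which $h=\varepsilon/(4j_0)$ satisfies

$$Lh\le\min\{\gamma\varepsilon/64,\ \kappa\delta\}. \tag{8}$$

In particular $h\le\varepsilon/64$. For $j\ge j_0$, put

$$\tau_j=jh,\qquad d_j=f(x)-f(x+\tau_ju),\qquad M_j=\frac{\kappa\delta+d_j}{\kappa^2}.$$

When $M_j>0$, also put

$$J_j(y)=\langle y,\tau_ju\rangle-\frac{\|y\|^2}{M_j}.$$

The algorithm keeps a finite set $P_j$ of gradient differences for each trial length $\tau_j$. Maximizing $J_j$ over $\operatorname{conv}P_j$ is a nearest point problem, of the same kind as the direction subproblem in [14]. If no trial length is accepted, the maximizers determine a path of translates along which new gradients are sampled.

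**Algorithm 1** Translated line search

*Step 0 (Initialize).* Let all sets $P_j$ be empty.

*Step 1 (Sweep).* Set $j=j_0$ and $G_{j_0}=0$. While $d_j\ge G_j+\gamma\tau_j/4$, do the following.

* Increase $j$ by one. If $P_j$ is empty, insert $\nabla f(z+\tau_ju)-\nabla f(z)$, with $z$ uniform in $B(x,\varepsilon)$.
* Let $y_j$ maximize $J_j$ over $\operatorname{conv}P_j$. If $J_j(y_j)\ge\gamma\tau_j/8$, **return the pair** $(\tau_ju,y_j)$.
* Set $G_j=G_{j-1}+\|y_j\|^2/(jM_j)$.

Let $m$ be the final value of $j$.

*Step 2 (Build a path).* Set $a_m=x$. For $j=m,\dots,j_0+1$, set

$$a_{j-1}=a_j+\frac{2y_j}{jM_j},\qquad p_j=\nabla J_j(y_j)=\tau_ju-\frac{2y_j}{M_j}.$$

*Step 3 (Sample).* Draw ζ uniformly from $B(0,h)$ and, independently, ϑ uniformly from $[0,1]$. Compute $V_{j_0}=\nabla f(a_{j_0}+\zeta+\vartheta\tau_{j_0}u)$. For $j_0<j\le m$, put $z_j=a_j+\zeta-\vartheta p_j/j$ and compute

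$$V_j=\nabla f(a_{j-1}+\zeta-\vartheta hu),\qquad Y_j=\nabla f(z_j+\tau_ju)-\nabla f(z_j).$$

*Step 4 (Test).* If $\langle V_j,u\rangle>-3\gamma/4$ for some $j$, **return the gradient** $V_j$. Otherwise add each $Y_j$ to $P_j$ and go to Step 1.

Every sampled point has a density, so all these gradients exist almost surely. The first task is to show that the path stays near $x$.

**Lemma 3.1** *Every index $j>j_0$ visited in Step 1 satisfies $d_j\ge\gamma\tau_j/8$ and $\tau_j\le R$. In Step 2,*

$$\sum_{j=j_0+1}^m\|a_{j-1}-a_j\|\le\varepsilon/4. \tag{9}$$

*Consequently $V_j\in\partial_\varepsilon f(x)$ and $P_j\subset Y_\varepsilon(x,\tau_ju)$. Moreover $\|V_j\|\le L$, and the elements of $P_j$ have norm at most $2L$.*

*Proof* If $j$ is visited, then $d_{j-1}\ge\gamma\tau_{j-1}/4$, so $x+\tau_{j-1}u\in\mathcal L$. By (8) and $\tau_j\ge\varepsilon/4$,

$$d_j\ge\gamma\tau_j/4-\gamma h/4-Lh\ge\gamma\tau_j/8 .$$

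Thus $x+\tau_ju\in\mathcal L$, $\tau_j\le R$ and $M_j\ge\delta/\kappa$.

For (9) we may assume $m>j_0$. If $j_0<j<m$, the loop condition gives $G_j\le d_j\le LR$. Therefore

$$\|a_{j-1}-a_j\|^2=\frac{4(G_j-G_{j-1})}{jM_j}\le\frac{4\kappa^2}{j}\,\frac{G_j-G_{j-1}}{\kappa\delta+G_j}\le\frac{4\kappa^2}{j}\log\frac{\kappa\delta+G_j}{\kappa\delta+G_{j-1}} .$$

The sum of $1/j$ over these indices is at most $\log(m/j_0)\le\log(4R/\varepsilon)$. The logarithms on the right telescope to at most $\log(1+LR/(\kappa\delta))$. By the Cauchy–Schwarz inequality and (2), these indices contribute at most $2\kappa\Lambda=\varepsilon/8$ to (9). For the last index, (8) gives

$$\|a_{m-1}-a_m\|\le\frac{4L\kappa}{j_0\delta}=\frac{16Lh\kappa}{\varepsilon\delta}\le\frac{16\kappa^2}{\varepsilon}\le\frac\varepsilon{16}.$$

Here $\|y_m\|\le2L$, by induction on the number of passes through Steps 1–4. This proves (9).

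Finally, note that

$$a_j-p_j/j=a_{j-1}-hu. \tag{10}$$

Hence the points $z_j$, and the points defining the $V_j$, lie within $\varepsilon/2+2h<\varepsilon$ of $x$. Each point $z_j+\tau_ju$ lies within ε of $\mathcal L$. The remaining assertions follow. □

**Theorem 3.1** *Algorithm 1 terminates almost surely. It returns one of the following:*

1. *a vector $g\in\partial_\varepsilon f(x)$ with $\langle g,u\rangle>-3\gamma/4$;*
2. *a step $s=\tau u$ and a vector $y\in Y_\varepsilon(x,s)$ satisfying (5)–(7) with $D=\gamma\tau$.*

*The expected number of evaluations is bounded by a polynomial in $L/\gamma$, $L/\delta$ and $R/\varepsilon$ that does not depend on $n$.*

*Proof* The description of the output follows from Lemma 3.1 and the acceptance test, which reads $\langle y,s\rangle\ge D/8+\|y\|^2/M_j$.

Consider a pass that reaches Step 3, and condition on everything before the draw of $(\zeta,\vartheta)$. Call the pass *productive* if it returns a gradient, or if

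$$\langle Y_j-y_j,p_j\rangle>\gamma\tau_j/8\quad\text{for some }j. \tag{11}$$

We claim that it is productive with probability at least $\gamma/(36L)$.

Put $\varphi_j(a)=f(a+\tau_ju)-f(a)$. By (10),

$$\varphi_j(a_j)-\varphi_{j-1}(a_{j-1})=\big[\varphi_j(a_j)-\varphi_j(a_j-p_j/j)\big]+\big[f(a_{j-1})-f(a_{j-1}-hu)\big].$$

The same identity holds after all points are shifted by ζ. By Fubini's theorem, for almost every ζ the function $f$ is differentiable almost everywhere on each shifted segment involved. Each bracket is then an integral of directional derivatives. Summing over $j$ shows that

$$S=\tau_{j_0}\langle V_{j_0},u\rangle+\sum_{j=j_0+1}^m\Big(h\langle V_j,u\rangle+\frac1j\langle Y_j,p_j\rangle\Big)$$

satisfies $\mathbb E S=\mathbb E\,\varphi_m(x+\zeta)\ge-d_m-2Lh$. The loop stopped at $m$, so $d_m<G_m+\gamma\tau_m/4$. Also $2Lh\le\gamma\tau_m/8$ by (8). Thus

$$\mathbb E(S+G_m)\ge-3\gamma\tau_m/8. \tag{12}$$

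Suppose that the pass is not productive. Since no $y_j$ was accepted,

$$\langle Y_j,p_j\rangle\le J_j(y_j)-\frac{\|y_j\|^2}{M_j}+\frac{\gamma\tau_j}8\le\frac{\gamma\tau_j}4-\frac{\|y_j\|^2}{M_j}.$$

Divide by $j$, sum, and use $\langle V_j,u\rangle\le-3\gamma/4$. This gives

$$S+G_m\le-3\gamma\tau_m/4+\gamma\tau_m/4=-\gamma\tau_m/2. \tag{13}$$

In every case, (9) gives $\sum_j\|p_j\|/j\le\tau_m$ and $G_m\le L\varepsilon/4$. Hence $S+G_m\le4L\tau_m$. If π is the probability of a productive pass, then (12) and (13) imply $\pi(4L+\gamma/2)\ge\gamma/8$. This proves the claim.

It remains to bound the number of productive passes. Suppose that (11) holds for $j$. Since $\tau_j\ge\varepsilon/4$ and $M_j\ge\delta/\varepsilon$, for $\lambda\in[0,1]$ we have

$$J_j\big(y_j+\lambda(Y_j-y_j)\big)-J_j(y_j)\ge\frac{\lambda\gamma\varepsilon}{32}-\frac{16\lambda^2L^2\varepsilon}{\delta}.$$

Take $\lambda=\gamma\delta/(2^{10}L^2)$. Then adding $Y_j$ raises the maximum of $J_j$ over $\operatorname{conv}P_j$ by at least $\gamma^2\delta\varepsilon/(2^{16}L^2)$. This maximum never decreases, and it lies in $[-2LR-4L^2\varepsilon/\delta,\ 2LR]$.

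At most $R/h$ sets $P_j$ are used, and $R/h$ is bounded by a polynomial in the three stated ratios. The number of productive passes therefore has a deterministic polynomial bound. By the claim, the expected number of all passes is polynomially bounded as well. Each pass uses $O(R/h)$ evaluations. □

## 4 Combining steepest descent with undamped BFGS updates

### 4.1 Computing descent direction

As in [14, Algorithm 4], we enlarge a finite subset of $\partial_\varepsilon f(x)$ until the direction it defines is acceptable. Here the line search itself supplies the new elements.

**Algorithm 2** Direction, step and secant vector

*Step 0 (Initialize).* Set $W=\{\nabla f(z)\}$, with $z$ uniform in $B(x,\varepsilon)$.

*Step 1 (Direction).* Let $w$ minimize $\langle v,Hv\rangle$ over $\operatorname{conv}W$. If $\|w\|\le\delta$, return $w$.

*Step 2 (Search).* Run Algorithm 1 with $u$ and γ from (3). If it returns a pair $(s,y)$, return $(w,s,y)$. If it returns a gradient, add it to $W$ and go to Step 1.

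The stopping test uses the Euclidean norm, so a degenerate matrix cannot cause a false stop.

**Proposition 4.1** *Let $x\in\mathcal L$, and let $H$ be positive definite with condition number χ. Algorithm 2 terminates almost surely. It either shows that $x$ is $(\varepsilon,\delta)$-stationary or returns a triple satisfying the TWC. Its expected number of evaluations is bounded by a polynomial in χ, $L/\delta$ and $R/\varepsilon$.*

*Proof* Let $\lambda_1$ and $\lambda_n$ be the smallest and largest eigenvalues of $H$, and put $q=\langle w,Hw\rangle$. In Step 2 we have $\delta<\|w\|\le L$, $q>\lambda_1\delta^2$ and $\|Hw\|^2\le\lambda_nq$. Hence $\delta/\sqrt\chi\le\gamma\le L$, and Theorem 3.1 applies.

A returned gradient $g$ satisfies $\langle g,Hw\rangle<3q/4$. At $w+\lambda(g-w)$ the quadratic form is therefore at most $q-\lambda q/2+4\lambda^2\lambda_nL^2$. Taking $\lambda=q/(16\lambda_nL^2)$ shows that the next value of $q$ is at most $q-q^2/(64\lambda_nL^2)$. So $1/q$ grows by at least $1/(64\lambda_nL^2)$, and Step 2 is executed at most $1+64\chi L^2/\delta^2$ times. □

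### 4.2 Minimization algorithm

**Algorithm 3** Minimization algorithm

*Step 0 (Initialize).* Choose any positive definite $H_0$, and sequences $\varepsilon_i\in(0,1]$ and $\delta_i>0$ tending to zero. Set $k=0$ and $i=1$.

*Step 1 (Search).* Run Algorithm 2 with $x_k$, $H_k$, $\varepsilon_i$ and $\delta_i$.

*Step 2 (Update parameters).* If it returns $w$ with $\|w\|\le\delta_i$, set $\bar x_i=x_k$, increase $i$, and go to Step 1.

*Step 3 (BFGS update).* Otherwise set $x_{k+1}=x_k+s$ and obtain $H_{k+1}^{-1}$ from $H_k^{-1}$ by (4). Increase $k$ and go to Step 1.

The iterations with a common value of $i$ form a *stage*. The matrix is carried unchanged from one stage to the next.

**Theorem 4.1** *Let $f$ be locally Lipschitz with bounded level set $\mathcal L$, and let $L$ and $R$ be as in Section 2.1. Almost surely, every call of Algorithm 2 terminates and the following statements hold.*

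1. *A stage with parameters $(\varepsilon,\delta)$ and initial matrix $H$ ends at an $(\varepsilon,\delta)$-stationary point after at most*

$$\psi_{\delta/\kappa}(H^{-1})+16\,(1+c^{-2})\,\Lambda\,\frac{\Delta}{\varepsilon\delta} \tag{14}$$

*BFGS updates. The first term vanishes if $H=(\kappa/\delta)I$.*

2. *The sequence $\{\bar x_i\}$ is infinite and bounded, and every cluster point $x^*$ satisfies $0\in\partial f(x^*)$.*

*The same conclusions hold if, in any iterations, another triple satisfying the TWC is used in Step 3.*

*Proof* By (5) all iterates lie in $\mathcal L$, and by (6) all matrices are positive definite. So Proposition 4.1 applies to each of the countably many calls.

Fix a stage and put $\mu=\delta/\kappa$. Consider one update, with decrease $d=f(x_k)-f(x_{k+1})$. Conditions (7) and (5), together with $\|w\|>\delta$, give

$$\frac{\|y\|^2}{\mu\langle y,s\rangle}\le1+\frac d{\kappa\delta},\qquad \frac{\mu D}{c\|w\|^2}\le\frac{d}{c^2\kappa\delta}.$$

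By Lemma 2.1,

$$\psi_\mu(H_{k+1}^{-1})\le\psi_\mu(H_k^{-1})-1+(1+c^{-2})\frac{d}{\kappa\delta}.$$

The decreases sum to at most Δ, and $\psi_\mu\ge0$. Summing over the stage proves (14).

Thus every stage is finite, and $\bar x_i\in\mathcal L$ is $(\varepsilon_i,\delta_i)$-stationary. Let a subsequence converge to $x^*$, and fix $r>0$. The set $\partial f(x^*)+B(0,r)$ is convex. By upper semicontinuity, it contains $\partial_{\varepsilon_i}f(\bar x_i)$ for all large $i$ in the subsequence. Hence $\operatorname{dist}(0,\partial f(x^*))\le r+\delta_i$. Let $i\to\infty$ and then $r\to0$. □

**Remark 4.1** Averaging is not needed for convergence itself. Suppose that the exact directions and single translates of Proposition 3.1 are used instead. Lemma 2.1 with $\mu=2L/\kappa_0$ then bounds each stage by $\psi_\mu(H^{-1})+\mu\Delta/(c^2\delta^2)$ updates, and statement 2 follows as before.

For smooth nonconvex functions, (14) has the order of the usual bound for gradient descent, up to the factor Λ.

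**Corollary 4.1** *Suppose in addition that $\nabla f$ is β-Lipschitz. Let $\delta_1=\delta\le\beta$, $\varepsilon_1=\delta/\beta$ and $H_0=(\kappa/\delta)I$. Almost surely, $\|\nabla f(\bar x_1)\|\le2\delta$, and $\bar x_1$ is reached after at most $16(1+c^{-2})\Lambda\beta\Delta/\delta^2$ updates.*

*Proof* Every element of $\partial_{\varepsilon_1}f(x)$ is within δ of $\nabla f(x)$. Apply Theorem 4.1. □

The last sentence of Theorem 4.1 also allows the classical step to be tried first. For continuously differentiable $f$, modify Step 1 as follows. Put $w=\nabla f(x_k)$, and end the stage if $\|w\|\le\delta_i$. Otherwise find an ordinary Wolfe step along $-H_kw$, trying the unit step first. Its constants should satisfy $c\le c_1<1/2$ and $c_1<c_2\le1-c$. The classical pair then satisfies (5) and (6). Accept it if it satisfies (7), and call Algorithm 2 only if it does not.

**Corollary 4.2** *Use this modification with $\delta_i\ge\varepsilon_i$. Suppose that, for some $k$, the set $\{f\le f(x_k)\}$ lies in an open convex set on which $\nabla^2f$ is Lipschitz and $\alpha I\preceq\nabla^2f\preceq\beta I$, with $\alpha>0$. Then either the minimizer is reached exactly, or all but finitely many iterations are classical BFGS iterations and $x_k$ converges superlinearly.*

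*Proof* Every later Wolfe step has both ends in this convex set. So $y=\bar As$ for an averaged Hessian $\bar A$, and $\|y\|^2\le\beta\langle y,s\rangle$. The stages are finite, and $\delta_i/\kappa_i\ge16\Lambda_i\to\infty$. Hence the classical pair eventually always satisfies (7). Under the stated assumptions, the classical method converges superlinearly from any positive definite matrix [2, 24]. □

## 5 A counterexample without translation

One might hope that exact Goldstein directions alone make the safeguard in [14] unnecessary. They do not. In our notation, the generalized Wolfe conditions of [14] for a smooth function are

$$f(x)-f(x+s)\ge c_1D,\qquad\langle\nabla f(x+s),s\rangle\ge-c_2D,\qquad D=-\langle w,s\rangle. \tag{15}$$

**Theorem 5.1** *For every $\varepsilon>0$ there are a $C^\infty$ function on $\mathbb R^4$ with bounded level sets, a point $x_0$, a positive definite $H_0$ and a number $t>0$ with the following property. Let $w_k$ minimize $\langle v,H_kv\rangle$ over $\partial_\varepsilon f(x_k)$, and let $x_{k+1}=x_k-tH_kw_k$. Update the matrix by (4) with $y_k=\nabla f(x_{k+1})-\nabla f(x_k)$. Then every step satisfies (15) for all $c_1\le0.008$ and $c_2\ge0.13$, but*

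$$\operatorname{dist}(0,\partial_\varepsilon f(x_k))=1\quad\text{for all }k.$$

The constants $c_1=10^{-4}$ and $c_2=0.9$ used in [14] are in this range.

*Proof* The notation in this proof is independent of the previous sections. Identify $\mathbb R^4$ with pairs $(p,r)\in\mathbb C^2$, with the real inner product. Put

$$\omega=e^{6\pi i/13},\quad\nu=e^{4\pi i/13},\quad\alpha=\omega+\bar\omega=0.2410\ldots,\quad\beta=\nu+\bar\nu=1.1361\ldots$$

*Parameters.* For $0<\theta<1$ define

$$b=-\frac{\theta\alpha}{1+\theta},\qquad t=1+b,\qquad m=\frac{(1-\theta)\big((1+\theta)^2-\theta\alpha^2\big)}{(1+\theta)(\beta-\alpha)} .$$

The quantity $\theta(\beta-1+b)+t(m+b)$ exceeds $0.7$ at $\theta=0.5$ and is below $-0.06$ at $\theta=0.99$. Fix $\theta\in(0.5,0.99)$ such that

$$\theta(\beta-1+b)=-t(m+b). \tag{16}$$

Note that $-0.121<b<0$ and $m>0$. Define $a\in\mathbb R$ and $\rho\in\mathbb C$ by

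$$\langle\theta\omega,ia\rangle=m,\qquad\langle1,\rho\rangle=-1,\qquad\langle\nu,\rho\rangle=b.$$

Let $T(p,r)=(\omega p,\theta\nu r)$. For $k\in\mathbb Z$, put

$$s_k=T^k(ia,\rho),\qquad w_k=(\theta^k\omega^k,\nu^k),\qquad y_k=(0,\nu^{k+1}-\nu^k).$$

The map $\theta T^{-T}$ sends $w_k$ to $w_{k+1}$ and $y_k$ to $y_{k+1}$. Direct calculation gives

$$\langle w_0,s_0\rangle=-1,\quad\langle y_0,s_0\rangle=t,\quad\langle w_1,s_0\rangle=m+b,\quad\langle y_0,s_1\rangle=\theta(\beta-1+b).$$

Raising both indices by one multiplies each of these products by θ.

*The first two rows of the matrix.* Define real linear maps

$$Pp=t\sum_{j\ge0}\theta^j\langle\omega^j,p\rangle\omega^j,\qquad N(p,r)=Pp+t\langle1,r\rangle+t\,\frac{\langle\nu,r\rangle-\langle1,r\rangle\omega}{\alpha-\beta}.$$

The map $P$ is symmetric positive definite on $\mathbb C=\mathbb R^2$. From $\nu^2=\beta\nu-1$ and $\alpha-\omega=\bar\omega$ we obtain

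$$\theta\omega\,N(T^{-1}X)=N(X)-t\langle w_0,X\rangle\qquad(X\in\mathbb C^2). \tag{17}$$

Summing the geometric series and using the definitions of $b$ and $m$ gives

$$P(ia)=\frac{tm\,\omega}{(1-\theta)(1-\theta\omega^2)}=\frac{t(\omega+b)}{\beta-\alpha}.$$

Hence $N(s_0)=-t$, and (17) gives $N(s_{-1})=0$.

*The matrix.* The space is the direct sum of the plane $E=\mathbb C\times\{0\}$ and the lines through $s_{-1}$ and $s_0$. Let $B_0$ be the symmetric operator whose bilinear form, in this decomposition, has the matrix

$$\begin{pmatrix}P&0&-te\\0&t/\theta&\beta-1+b\\-te^T&\beta-1+b&t\end{pmatrix},$$

where $e=(1,0)^T$ represents $1\in\mathbb C$. By the values of $N$ just found, the first complex component of $B_0X$ is $N(X)$. Taking inner products with $E$, $s_{-1}$ and $s_0$, and using (16), we find

$$B_0s_0=-tw_0,\qquad B_0s_{-1}=y_{-1}.$$

The matrix $P-tee^T$ is θ times a rotated copy of $P$. Comparing determinants gives $1-te^TP^{-1}e=\theta^2$. The Schur complement of the leading $3\times3$ block is therefore

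$$t\theta^2-\theta(\beta-1+b)^2/t.$$

It is positive, since $t>0.87$, $\theta>0.5$ and $|\beta-1+b|<0.14$. So $B_0$ is positive definite.

*The recursion.* Put $B_k=\theta^k(T^{-k})^TB_0T^{-k}$. Then $B_ks_k=-tw_k$ and $B_{k+1}s_k=y_k$. The BFGS update of $B_0$ with the pair $(s_0,y_0)$ is

$$B_+=B_0-tw_0w_0^T+y_0y_0^T/t.$$

By (17), the operators $B_+$ and $B_1$ have the same first complex component. Both send $s_0$ to $y_0$. Their difference is symmetric, so it vanishes on the hyperplane spanned by $E$ and $s_0$. It thus equals $\lambda\ell\ell^T$ for some real λ and a normal vector $\ell\neq0$.

Now $\det B_+=\det B_0$, because $\langle y_0,s_0\rangle=\langle s_0,B_0s_0\rangle=t$. Also $\det B_1=\det B_0$, because $\det T=\theta^2$. Since $B_1$ is positive definite, it follows that $\lambda=0$. Formula (4) commutes with the scaling that defines $B_k$. Hence $B_{k+1}$ is the update of $B_k$ with the pair $(s_k,y_k)$ for every $k$.

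*The function.* Put $p_0=ia/(\omega-1)$, $r_0=\rho/(\theta\nu-1)$ and $x_k=(p_k,r_k)=T^k(p_0,r_0)$. Then $x_{k+1}-x_k=s_k$, and $p_k$ runs through 13 distinct points. First take ε so small that the discs of radius $3\varepsilon$ about these points are disjoint.

Let σ be a smooth function on $\mathbb R$ that vanishes on $(-\infty,0]$, with $0\le\sigma'\le1$ and $\sigma'(\varepsilon/2)=1$. Using smooth cutoffs, choose a $C^\infty$ function $f$ with bounded level sets such that

$$f(p,r)=\langle\nu^k,r\rangle+\sigma(\langle\omega^k,p-p_k\rangle)\quad\text{if }|p-p_k|\le2\varepsilon,\ |r|\le|r_0|+2\varepsilon .$$

This is consistent because $\omega^{13}=\nu^{13}=1$. For $k\ge0$,

$$\nabla f(x_k)=(0,\nu^k),\qquad\partial_\varepsilon f(x_k)=\{(\lambda\omega^k,\nu^k):0\le\lambda\le1\}.$$

This segment contains $w_k$ and has distance 1 from the origin. Its direction is orthogonal to $s_k=-tB_k^{-1}w_k$. So $w_k$ is its shortest element in the metric $H_k=B_k^{-1}$, and the constructed sequence is the stated iteration.

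It remains to check (15). We have $D_k=\theta^k$ and $\langle\nabla f(x_{k+1}),s_k\rangle=bD_k\ge-0.13D_k$. Moreover,

$$\frac{f(x_k)-f(x_{k+1})}{D_k}=(1-\theta)\operatorname{Re}r_0=\frac{(1-\theta)(1+\theta b)}{1+\theta^2-\theta\beta}>0.008 .$$

Finally, replacing $f$ by $\lambda f(\cdot/\lambda)$, $x_0$ by $\lambda x_0$ and $H_0$ by $\lambda H_0$, with $\lambda>0$, gives any prescribed radius. □

## 6 Conclusions

An inequality of Powell's type is available for every locally Lipschitz function with a bounded level set, once the direction comes from Goldstein subgradients and the secant may be translated by ε. The unmodified BFGS formula then gives Clarke stationarity, with the step bound of exact steepest descent up to a logarithm and the initial matrix term. Without translation, the iteration can cycle on a smooth function.

These results do not concern the plain nonsmooth BFGS iteration of [1]. Our bound on the cost of one update depends on the condition number of the current matrix, and we have not bounded the total number of evaluations by a polynomial. The grid in Algorithm 1 is conservative, and no numerical experiments were made. A polynomial bound on the total cost is the main question left open.
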